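# CARDINALITY-CONSTRAINED RISK MINIMIZATION WITH NONNEGATIVE LOSSES: A POISSON LAW AND EXACT APPROXIMATION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous reformulations of cardinality constraints lead to stationary points, but leave open how close to the global minimum an efficient method can get. We answer this question for long-only portfolios with nonnegative losses in finitely many equally likely scenarios. The price of the constraint is an independent Poisson factor $N$ of mean one. If some portfolio of at most $\kappa$ assets has loss $Y$, a randomized quasi-polynomial method lists such portfolios, one of which has a loss dominated by $(1+\varepsilon)NY$ in the increasing convex order. For every nonzero, finitely supported rational distribution of $Y$, it is NP-hard to beat $NY$ by a fixed margin. For every law-invariant coherent risk measure $\rho$, it is therefore NP-hard to approximate the minimal risk within any factor below $\sup_Y\rho(NY)/\rho(Y)$, while every larger factor is attained if $\rho$ can be evaluated. The running time is polynomial for CVaR, spectral risk measures, and $L^p$-norms, among others. The threshold is $3.466\ldots$ for CVaR at level 95%, and it is infinite for the entropic value-at-risk.

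**Key words.** cardinality constraints, global minima, risk measures, stochastic dominance, relaxation, hardness of approximation

**AMS subject classifications.** 90C26, 90C15, 90C60, 68W25, 91G70

## 1. Introduction

The subject of this paper is the problem

$$
\min_x\ \rho(Lx)\quad\text{s.t.}\quad x\in X,\quad \|x\|_0\le\kappa. \tag{1.1}
$$

Here $\|x\|_0$ counts the nonzero components of $x$, and $1\le\kappa<n$. The entry $L_{si}\ge0$ of the rational $m\times n$ matrix $L$ is the loss of asset $i$ in scenario $s$. The scenarios are equally likely, and $\rho$ is a risk measure. Unless stated otherwise, $X$ is the unit simplex $\Delta$. We assume that no column of $L$ vanishes, since the problem on $\Delta$ is trivial otherwise.

Nonnegative losses occur in credit and insurance portfolios and in the choice of suppliers. If $\rho$ is the conditional value-at-risk (CVaR), then (1.1) is a linear program with a cardinality constraint [23]. See [6, 26] for exact methods and further applications.

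Burdakov, Kanzow, and Schwartz [9] showed that the cardinality constraint can be replaced by

$$
e^Ty\ge n-\kappa,\qquad 0\le y\le e,\qquad x_iy_i=0\quad(i=1,\dots,n) \tag{1.2}
$$

without changing the global minima. Their regularization method leads to M-stationary points, and a related method was applied to risk measures in [8]. Stationarity alone gives no bound on the objective: for $\kappa=1$, every feasible point of (1.1) is a local minimum. At the end of [9], the authors suggest using techniques for binary problems to come nearer to a global minimum. We determine how near one can come.

Let $N_\beta$ be a Poisson variable with mean $\beta$, and put $\Pi_\beta:=N_\beta/\beta$. Allow a method to use $\beta\kappa$ assets, where $\beta\ge1$ is fixed, so that $\beta=1$ is the original constraint. We prove two matching statements about distributions.

- If a $\kappa$-sparse portfolio has loss $Y$, a randomized quasi-polynomial method produces a list containing a portfolio whose loss is dominated by $(1+\varepsilon)\Pi_\beta Y$ (Corollary 4.4). The method does not depend on $\rho$.
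- For every nonzero, finitely supported rational distribution $Y$, it is NP-hard to tell whether $Y$ is attained with $\kappa$ assets or every portfolio of $\beta\kappa$ assets is nearly as risky as $\Pi_\beta Y$ (Theorem 5.2).

It follows that the approximation threshold of (1.1) is

$$
\Gamma_\beta(\rho):=\sup_{Y\ne0}\frac{\rho(\Pi_\beta Y)}{\rho(Y)}. \tag{1.3}
$$

Smaller factors are NP-hard. Given an oracle for $\rho$, larger factors are attained in randomized quasi-polynomial time, and in randomized polynomial time for a class that includes CVaR, spectral risk measures, expectiles, and Orlicz norms (Theorem 6.1). We also characterize the risk measures with a finite threshold, and we find the threshold for the expected utility of nonnegative returns.

Earlier guarantees with continuous weights are mostly for quadratic objectives. They depend on eigenvalue bounds [11, 16] or on structure such as a fixed number of factors [7]. The closest results concern discrete problems whose objective is a sum over resources. Makarychev and Sviridenko [17] obtained Poisson moments as approximation factors from a decoupling inequality that sharpens one of de la Peña [21]. Paccagnan and Gairing [20] proved matching hardness for congestion games. Barman, Fawzi, and Fermé [5] found the corresponding threshold for concave coverage. The last two papers build on the partition systems of Feige [13], as we do.

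Two features separate (1.1) from those problems. First, the weights are continuous. The method has to choose them, and the hardness proof has to withstand every reweighting. Second, a risk measure is in general not a sum over scenarios, so a bound in expectation over a random rounding need not hold for any single outcome. To our knowledge, the threshold has not been published even for CVaR.

Section 2 collects background material. Section 3 relaxes the complementarity condition in (1.2), and section 4 derives a sampling method from this relaxation. Section 5 contains the hardness result, section 6 the thresholds, and section 7 some final remarks.

*Notation:* We write $e$ for the vector of ones and $a_+:=\max\{a,0\}$. Losses are nonnegative integrable random variables, and $B_p$ is a Bernoulli variable with mean $p$. Factors such as $\Pi_\beta$ and $B_p$ are independent of the variables they multiply. The input length is $\ell$. Constants in $O(\cdot)$ may depend on $\beta$ and the accuracy.

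## 2. Preliminaries

We write $V\preceq W$ (*increasing convex order*) if

$$\mathbb E(V-t)_+\le \mathbb E(W-t)_+\qquad\text{for all }t\ge0.$$

If the means are also equal, we write $V\preceq_{cx}W$. Then $\mathbb E\psi(V)\le\mathbb E\psi(W)$ for every convex $\psi$. For $a\in(0,1]$, the mean of the worst fraction $a$ of the outcomes is

$$\operatorname{CVaR}_a(V)=\min_{t\ge0}\{t+a^{-1}\mathbb E(V-t)_+\}.$$

We use the following standard facts [24, Chapters 3 and 4]. Both orders are preserved by mixtures, by sums of independent variables, and by multiplication with an independent nonnegative factor. We have $B_p\preceq_{cx}N_p$. Finally, $V\preceq W$ holds if and only if $\operatorname{CVaR}_a(V)\le\operatorname{CVaR}_a(W)$ for all $a$.

A *scenario variable* takes finitely many nonnegative values with rational probabilities. Equivalently, it is a uniformly chosen component of a vector in some $\mathbb R^m_+$. We identify such a vector with its scenario variable.

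**Definition 2.1.** A *risk measure* is a function $\rho$ of the distribution of a scenario variable such that $\rho(1)=1$ and $\rho$ is nondecreasing, convex, and positively homogeneous on each $\mathbb R^m_+$. It is called

(a) *mixture quasiconcave* if the risk of a finite mixture of distributions with rational weights is at least the smallest of their risks;

(b) *of finite type* if it is a nondecreasing function of finitely many mixture quasiconcave risk measures.

Every law-invariant coherent risk measure [3] satisfies this definition, as does every normalized rearrangement-invariant norm.

CVaR is concave under mixtures. So is every *spectral risk measure*

$$\rho_g(V)=\int_0^\infty g(\mathbb P(V>t))\,dt,$$

where $g$ is concave and nondecreasing with $g(0)=0$ and $g(1)=1$. For $L^p$-norms with $p<\infty$, Orlicz norms, and coherent expectiles, the condition $\rho(V)>c$ is a linear inequality in the distribution of $V$. All these examples are therefore mixture quasiconcave.

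For vectors $V,W\in\mathbb R_+^m$, the relation $V\preceq W$ means that $V$ lies below a convex combination of permutations of $W$ [18]. Hence it implies $\rho(V)\le\rho(W)$. We extend $\rho$ to all losses by

$$\rho(W):=\sup\{\rho(V)\mid V\text{ a scenario variable},\ V\preceq W\}.$$

The extension is homogeneous, respects $\preceq$, and satisfies $\rho(W)\ge\mathbb EW$. By monotone convergence, it gives the usual values for $L^p$-norms and spectral risk measures. The supremum in (1.3) is taken over scenario variables.

The next observation turns approximate dominance into exact dominance.

**Lemma 2.2.** *Let $V\neq0$ be a scenario variable and $c\in(0,1)$. There is an $\eta>0$ such that $cV\preceq W$ whenever $\mathbb E(W-t)_+\ge\mathbb E(V-t)_+-\eta$ for all $t\ge0$.*

*Proof.* Let $v:=\max V$ and $\eta:=(1-c)v\,\mathbb P(V=v)$. For $t\ge cv$, we have $\mathbb E(cV-t)_+=0$. For $t<cv$, the difference $(V-t)_+-(cV-t)_+$ is nonnegative and equals $(1-c)v$ on $\{V=v\}$. Thus $\mathbb E(cV-t)_+\le\mathbb E(V-t)_+-\eta$. ∎

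## 3. Relaxation

We keep the variables of (1.2) and write $z:=e-y$. We drop complementarity and instead assign to each pair $(x,z)$ a loss distribution that accounts for its violation.

### 3.1. The relaxed loss

For $0\le x\le z\le e$ and $t\ge0$, define

$$
h_s(t):=\max\Big\{(Lx)_s-t,\ \sum_{i=1}^n(L_{si}x_i-tz_i)_+\Big\},\qquad h(t):=\frac1m\sum_{s=1}^mh_s(t).
$$

The terms of the inner sum are perspective functions; cf. [14].

**Proposition 3.1.**

(a) *There is a finitely valued loss $Y(x,z)$ with $\mathbb E(Y(x,z)-t)_+=h(t)$ for all $t\ge0$.*

(b) *If $x_i(1-z_i)=0$ for all $i$, then $Y(x,z)$ has the distribution of $Lx$.*

(c) *For a rational vector $\hat Y\in\mathbb R^m_+$, the condition $Y(x,z)\preceq\hat Y$ has a linear programming formulation of polynomial size.*

*Proof.* (a) The function $h_s$ is convex, piecewise linear, and nonincreasing. It vanishes for large $t$ because $x\le z$. Since $h_s(t)\ge h_s(0)-t$, its slopes lie in $[-1,0]$. Thus $\mathbb P(Y_s>t):=-h_s'(t+)$ defines a loss $Y_s$ with $\mathbb E(Y_s-t)_+=h_s(t)$. Let $Y(x,z)$ be the uniform mixture of the $Y_s$.

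(b) Here the inner sum equals $\sum_i(L_{si}x_i-t)_+$, which lies between $0$ and $((Lx)_s-t)_+$. Hence $h_s(t)=((Lx)_s-t)_+$.

(c) It suffices to impose $h(t)\le\mathbb E(\hat Y-t)_+$ at $t=0$ and at the values of $\hat Y$. Between these points the left side is convex and the right side is affine. Beyond the last point, $h$ is nonincreasing. For fixed $t$, the function $h(t)$ consists of sums and maxima of affine functions of $(x,z)$. ∎

The condition in (c) strengthens the dominance constraint $Lx\preceq\hat Y$, of the kind studied by Dentcheva and Ruszczyński [12]. By (b), the two agree on the feasible set of (1.2).

### 3.2. Comparison with a Poisson multiple

The following result is a variant of the decoupling inequality in [17]. In this form it needs no configuration linear program, which is why the weights can stay continuous.

**Theorem 3.2.** *Let $0\le x\le z\le e$ and $\theta>0$. Let $\xi_1,\dots,\xi_n$ be independent. Assume for each $i$ that either $\xi_i=x_i$, or $0<\theta z_i<1$ and $\xi_i=x_iB_{\theta z_i}/(\theta z_i)$. If $S$ is an independent uniform scenario, then*

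$$(L\xi)_S\preceq_{cx}\Pi_\theta\,Y(x,z).$$

*Proof.* Fix $s$, omit the indices with $z_i=0$, and put $c_i:=L_{si}x_i$. Let $N^{(i)}$ be independent Poisson variables with means $\theta z_i$. In both cases $\xi_i\preceq_{cx}x_iN^{(i)}/(\theta z_i)$. Therefore

$$\theta(L\xi)_s\preceq_{cx}\sum_i\frac{c_i}{z_i}N^{(i)}. \tag{3.1}$$

For a large integer $M$, let $V$ equal $c_i/z_i$ with probability $\theta z_i/M$ for each $i$, and zero otherwise. Put $W:=B_{\theta/M}Y_s$, with $Y_s$ from the previous proof. Then

$$\mathbb E(V-t)_+=\frac\theta M\sum_i(c_i-tz_i)_+\le\frac\theta Mh_s(t)=\mathbb E(W-t)_+,$$

with equality at $t=0$. So $V\preceq_{cx}W$.

By Jensen's inequality, a sum of $j$ independent copies of $Y_s$ is below $jY_s$ in the convex order. Independent copies of $V$ and $W$ thus satisfy

$$V_1+\dots+V_M\preceq_{cx}W_1+\dots+W_M\preceq_{cx}\operatorname{Bin}(M,\theta/M)\,Y_s.$$

As $M\to\infty$, the outer expressions converge in distribution to the right side of (3.1) and to $N_\theta Y_s$. All these variables, including the limits, have mean $\theta(Lx)_s$. Since $(a-t)_+=a-\min\{a,t\}$, the order passes to the limit. Now divide by $\theta$ and mix over $s$. ∎

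## 4. A sampling method and its guarantee

In this section, we allow side constraints:

$$X=\{x\in\Delta\mid Ax\le b,\ x\le\bar x\},\qquad A\in[0,1]^{r\times n},$$

with rational data. Any linear inequality on $\Delta$ takes this form after shifting and scaling. Fix rational numbers $\beta\ge1$ and $\delta\in(0,\frac12]$, and put $\theta:=(1-\delta)\beta$.

### 4.1. Target distributions

The optimal loss distribution is unknown, but a short list contains a good approximation. The counting argument is that of Chakrabarty and Swamy [10].

Define *positions* by $k_1:=1$ and $k_{j+1}:=\lfloor(1+\delta)k_j\rfloor+1$, keeping those that do not exceed $m$. There are $O(\log(m+1))$ of them. For $k\le m$, the last position $k_j\le k$ satisfies $k\le(1+\delta)k_j$.

**Lemma 4.1.** *One can compute in polynomial time a set $\mathcal Y$ of rational vectors such that each $x\in\Delta$ has some $\hat Y\in\mathcal Y$ with*

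$$Lx\preceq\hat Y\preceq(1+\delta)(1+2\delta)Lx.$$

*Proof.* The mean of $Lx$ lies between the smallest and the largest column mean of $L$. Hence it lies in $[\mu,2\mu]$ for one of polynomially many powers $\mu$ of two.

Let $v_1\ge\dots\ge v_m$ be the components of $Lx$, so that $v_1\le2m\mu$. Round each $v_k$ up to the next number $\tilde v_k$ of the form $\delta\mu(1+\delta)^j$, $j\ge0$. Only $O(\log(m+1))$ such numbers are needed. Since $\tilde v_k\le(1+\delta)v_k+\delta\mu$ and $k\mu\le v_1+\dots+v_k$, this increases each leading partial sum by a factor of at most $1+2\delta$.

Put $\hat Y_k:=\tilde v_{k_j}$, where $k_j$ is the last position not exceeding $k$. Then $\hat Y_k\ge v_k$ and

$$\sum_{i\le k}\hat Y_i\le\int_0^k\tilde v_{\lceil\tau/(1+\delta)\rceil}\,d\tau\le(1+\delta)\sum_{i\le k}\tilde v_i.$$

This proves both relations. For given $\mu$, the vector $\hat Y$ is determined by a monotone sequence of length $O(\log(m+1))$ over $O(\log(m+1))$ values. There are $2^{O(\log(m+1))}$ such sequences, and we list them all. ∎

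### 4.2. The sampling step

Let $K$ be a positive integer. Put $\kappa_0:=\kappa$ if $\kappa\le2K$, and $\kappa_0:=K$ otherwise. For an index set $H$ of size $\kappa_0$, let $P_H$ be the polyhedron of all $(x,z)$ with

$$
\begin{aligned}
&x\in X,\qquad 0\le z\le e,\qquad e^Tz\le\kappa,\\
&z_i=1\quad(i\in H),\qquad x_i\le\min\{1/K,\bar x_i\}\,z_i\quad(i\notin H).
\end{aligned}
$$

A *sample* of $(x,z)\in P_H$ is a vector $\xi$ with independent components. We set $\xi_i:=x_i$ if $i\in H$, $z_i=0$, or $\theta z_i\ge1$. Otherwise, $\xi_i:=x_iB_{\theta z_i}/(\theta z_i)$. Note that $\xi\le\bar x/(1-\delta)$.

**Lemma 4.2.**

(a) *If $x^*$ is feasible for (1.1), there are $H$ and $z^*$ such that $(x^*,z^*)\in P_H$ and $Y(x^*,z^*)$ has the distribution of $Lx^*$.*

(b) *Let $\xi$ be a sample of $(x,z)\in P_H$, and let $c\in[0,1]^n$. Each of the events*

$$c^T\xi>c^Tx+\delta,\qquad c^T\xi<c^Tx-\delta,\qquad\|\xi\|_0>\beta\kappa$$

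*has probability at most $\exp(-\delta^2K/5)$.*

*Proof.* (a) Let $H$ index $\kappa_0$ largest components of $x^*$. All other components are at most $1/K$. One of the sets $H$ and $\operatorname{supp}(x^*)$ contains the other, so their union has at most $\kappa$ elements. Let $z^*$ be its indicator vector and apply Proposition 3.1(b).

(b) The nonconstant components of $\xi$ lie in $[0,2/K]$. Hence $c^T\xi$ has mean $c^Tx$ and variance at most $2/K$. Bernstein's inequality bounds each of the first two probabilities by $\exp(-\delta^2K/(4+4\delta/3))$.

If $\kappa\le2K$, then $z$ vanishes outside $H$, and the third event is impossible. Otherwise, put $M:=\beta(\kappa-K)\ge K$. The number of nonzero components outside $H$ has mean at most $(1-\delta)M$. By Bernstein's inequality, it exceeds $M$ with probability at most $\exp(-\delta^2M/2)$. Finally, $K+M\le\beta\kappa$. ∎

### 4.3. Approximation result

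Theorem 3.2 averages over the sample, but we need one sample that is good for several criteria at once. The criteria need not be concentrated. They are, however, positively correlated, an effect that Srinivasan [25] used for packing and covering programs.

**Theorem 4.3.** *Fix a rational $\beta\ge1$ and $\varepsilon>0$. Given $L$, $X$, $\kappa$, and an integer $d\ge1$, a randomized method computes in time $\ell^{O(d+\log(r+2))}$ a list of vectors $\hat x\in\Delta$ with*

$$\|\hat x\|_0\le\beta\kappa,\qquad A\hat x\le b+\varepsilon e,\qquad\hat x\le(1+\varepsilon)\bar x. \tag{4.1}$$

*For each feasible point $x^*$ of (1.1), there is a scenario variable $Z\preceq(1+\varepsilon)\Pi_\beta Lx^*$ with the following property. For any mixture quasiconcave risk measures $\rho_1,\dots,\rho_d$, the list contains, with probability at least $3/4$, a vector $\hat x$ such that*

$$\rho_j(L\hat x)\le\rho_j(Z)\qquad(j=1,\dots,d).$$

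*Proof.* Choose $\delta$ so small that $(1+\delta)^2(1+2\delta)(1-\delta)^{-2}\le1+\varepsilon$. Then also $4\delta\le\varepsilon$. Choose $K=O(d+\log(r+2))$ with

$$(r+2)\exp(-\delta^2K/5)\le\tfrac12(\delta/2)^d. \tag{4.2}$$

For each $H$ and each $\hat Y\in\mathcal Y$, use linear programming to find a rational $(x,z)\in P_H$ with $Y(x,z)\preceq\hat Y$, if one exists. Draw $\lceil4(2/\delta)^d\rceil$ independent samples. Whenever

$$e^T\xi\ge1-\delta,\qquad A\xi\le Ax+\delta e,\qquad\|\xi\|_0\le\beta\kappa, \tag{4.3}$$

add $\hat x:=\xi/e^T\xi$ to the list. The inequalities $\hat x\le\xi/(1-\delta)$ and $Ax\le e$ give (4.1). There are at most $n^{2K}$ sets $H$, which yields the running time.

Given $x^*$, take $\hat Y$ from Lemma 4.1 and $H$ from Lemma 4.2(a). The corresponding linear program is feasible. Let $\xi$ be a sample of its computed solution, and put $Z_0:=(L\xi)_S$. This is a scenario variable. We can couple the Poisson variables so that $N_\theta\le N_\beta$, that is, $\Pi_\theta\le\Pi_\beta/(1-\delta)$. Theorem 3.2 then gives

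$$Z_0\preceq\Pi_\theta\hat Y\preceq\frac{(1+\delta)(1+2\delta)}{1-\delta}\,\Pi_\beta Lx^*.$$

So $Z:=(1+\delta)Z_0/(1-\delta)$ satisfies the required bound.

Write $f_j(w):=\rho_j(Lw)$ for deterministic $w\ge0$, and let $E_j$ be the event $f_j(\xi)\le(1+\delta)\rho_j(Z_0)$. We claim that $\mathbb P(E_j)\ge\delta/2$. Suppose that $E_j$ fails with probability $p>0$, and let $V$ have the distribution of $Z_0$ conditioned on this failure. Mixture quasiconcavity gives $\rho_j(V)>(1+\delta)\rho_j(Z_0)$. Moreover, $pV\preceq B_pV\preceq Z_0$. Hence

$$\rho_j(Z_0)\ge p\rho_j(V)>p(1+\delta)\rho_j(Z_0).$$

Thus $p<1/(1+\delta)$, which proves the claim.

Since $L\ge0$, each $E_j$ is a decreasing event in the independent variables $\xi_i$. By Harris's inequality [15], the probability of an intersection of such events is at least the product of their probabilities. Therefore

$$\mathbb P(E_1\cap\dots\cap E_d)\ge(\delta/2)^d.$$

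By Lemma 4.2(b) and (4.2), these events hold together with (4.3) with probability at least $\frac12(\delta/2)^d$. One of the samples thus succeeds with probability at least $1-\exp(-2)>3/4$. For this sample, $\rho_j(L\hat x)\le f_j(\xi)/(1-\delta)\le\rho_j(Z)$ for all $j$. ∎

A logarithmic number of criteria controls the entire distribution.

**Corollary 4.4.** *Fix a rational $\beta\ge1$ and $\varepsilon>0$. A randomized method computes in time $\ell^{O(\log\ell)}$ a list of vectors in $\Delta$ satisfying (4.1). For each feasible point $x^*$ of (1.1), the list contains, with probability at least $3/4$, a vector $\hat x$ with*

$$L\hat x\preceq(1+\varepsilon)\Pi_\beta Lx^*.$$

*Proof.* Choose $\delta$ with $(1+\delta)^2\le1+\varepsilon$. Apply Theorem 4.3 with accuracy $\delta$ to $\rho_j:=\operatorname{CVaR}_{k_j/m}$, where the $k_j$ are the positions for this $\delta$.

The function $T_V(a):=a\operatorname{CVaR}_a(V)$ is concave and nondecreasing, with $T_V(0)=0$. For $k_j\le k\le(1+\delta)k_j$ and $k\le m$, we obtain

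$$T_{L\hat x}(k/m)\le(1+\delta)T_{L\hat x}(k_j/m)\le(1+\delta)T_Z(k/m).$$

Between consecutive multiples of $1/m$, the function $T_{L\hat x}$ is affine and $T_Z$ is concave. Hence $T_{L\hat x}\le(1+\delta)T_Z$ on $[0,1]$, which means $L\hat x\preceq(1+\delta)Z$. ∎

## 5. Hardness

We now show that the Poisson factor is unavoidable for every distribution. From here on, $X=\Delta$.

A *label cover* instance consists of a biregular bipartite graph with vertex classes $\mathcal U,\mathcal V$, two alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $(u,v)$. Labels $a_u\in\Sigma$ and $b_v\in\Sigma'$ satisfy the edge if $\pi_{uv}(a_u)=b_v$. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 5.1** ([2, 13, 22]). *For every $\eta_0>0$, there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which no labeling satisfies more than a fraction $\eta_0$.*

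**Theorem 5.2.** *Fix a scenario variable $Y\ne0$ with rational values, $\beta\ge1$, and $\eta>0$. Among instances in which every column of $L$ has mean $\mathbb EY$, it is NP-hard to distinguish the following cases.*

(a) *Some $x\in\Delta$ with $\|x\|_0\le\kappa$ has a loss $Lx$ distributed as $Y$.*

(b) *Every $x\in\Delta$ with $\|x\|_0\le\beta\kappa$ satisfies*

$$\mathbb E(Lx-t)_+\ge\mathbb E(\Pi_\beta Y-t)_+-\eta\qquad\text{for all }t\ge0.$$

*Proof.* It suffices to treat $Y=1$. In general, we multiply all losses by one independent copy of $Y$. This enlarges the number of scenarios by a constant factor. Conditioning on $Y$ shows that it multiplies the error in (b) by $\mathbb EY$.

We reduce from label cover, using integer constants $k,T,q$ that are chosen at the end.

*Construction.* A *bundle* is a tuple $w\in\mathcal U^q$. A *draw* $D$ at $v\in\mathcal V$ consists of a uniform edge $(u,v)$ at $v$, a uniform index $i\in\{1,\dots,q\}$, and a bundle $w$ with $w_i=u$ whose other entries are independent and uniform. For $a\in\Sigma^q$, put $D(a):=\pi_{uv}(a_i)$. If $v$ is uniform, then $w$ is uniform by biregularity. Bundling, which resembles the concatenation step in [19], will prevent a portfolio from profiting from an uneven allocation over the graph.

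The assets are the pairs $(w,a)\in\mathcal U^q\times\Sigma^q$, and $\kappa:=|\mathcal U|^q$. A scenario consists of

- a uniform vertex $v\in\mathcal V$;
- independent draws $D_1,\dots,D_k$ at $v$, with bundles $w^1,\dots,w^k$;
- a uniform map $\omega:\Sigma'\to\{1,\dots,k\}$.

There are polynomially many scenarios, and they are equally likely. We define $L$ by letting the loss of a portfolio $x$ be

$$Z=\sum_{j=1}^kZ_j,\qquad Z_j:=\kappa\sum_ax_{w^j,a}\,\mathbf 1[\omega(D_j(a))=j].$$

Every column of $L$ has mean one.

*Satisfiable instances.* Give each bundle the labels of its entries, and put weight $1/\kappa$ on the resulting asset. All draws at $v$ then give the label $b_v$. Exactly one index $j$ equals $\omega(b_v)$, so $Z=1$ in every scenario.

*Instances of value at most $\eta_0$.* Let $x\in\Delta$ with $\|x\|_0\le\beta\kappa$. Since $\mathbb EZ=\mathbb E\Pi_\beta=1$, we have to prove

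$$\mathbb E\min\{Z,t\}\le\mathbb E\min\{\Pi_\beta,t\}+\eta. \tag{5.1}$$

Put $\sigma(w):=\kappa\sum_ax_{w,a}$, and let $\lambda(w)$ count the labels *held* at $w$, that is, those with $x_{w,a}>0$. For uniform $w$, we have $\mathbb E\sigma=1$ and $\mathbb E\lambda\le\beta$.

First, delete all holdings at bundles with $\sigma(w)>T$ or $\lambda(w)>T$. By Markov's inequality, this changes $Z$ with probability at most $k(1+\beta)/T$. We keep the same notation. Now $\sigma,\lambda\le T$, $\mathbb E\sigma\le1$, and $\mathbb E\lambda\le\beta$.

Second, let $C_j:=\{D_j(a)\mid a\text{ is held at }w^j\}$. We claim that

$$\mathbb P(C_1\cap C_2\ne\emptyset)\le T^2\eta_0. \tag{5.2}$$

Consider the following random labeling. Each $u\in\mathcal U$ places itself at a uniform index $i$ of an otherwise uniform bundle, picks a uniform held label $a$, and takes $a_i$. Independently, each $v\in\mathcal V$ makes a draw $D$, picks a uniform held label $a$, and takes $D(a)$. If no label is held, an arbitrary one is used. A uniform edge is then satisfied with probability at least $T^{-2}\mathbb P(C_1\cap C_2\ne\emptyset)$. This proves (5.2).

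Given the draws, $Z_j$ depends only on the restriction of $\omega$ to $C_j$. Define $Z'_j$ like $Z_j$, but with its own independent copy of $\omega$, and let $Z':=\sum_jZ_j'$. If the sets $C_j$ are pairwise disjoint, then $Z$ and $Z'$ have the same conditional distribution. Their total variation distance is thus at most $k^2T^2\eta_0$.

Third, for a function $g$ on bundles, let $\bar g(v)$ be its mean over a draw at $v$. Put $g_i(u):=\mathbb E[g(w)\mid w_i=u]$ for uniform $w$. Then $\bar g(v)$ is the average of $q^{-1}\sum_ig_i(u)$ over the neighbors $u$ of $v$. The centered variables $g_i(w_i)-\mathbb Eg$ are the projections of $g-\mathbb Eg$ onto mutually orthogonal subspaces. The inequalities of Jensen and Bessel give

$$\operatorname{Var}\bar g\le\frac1q\sum_i\operatorname{Var}g_i\le\frac1q\operatorname{Var}g.$$

By Chebyshev's inequality, all but a fraction $2k^2T^2/q$ of the vertices $v$ satisfy

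$$\bar\sigma(v)\le1+1/k,\qquad\bar\lambda(v)\le\beta(1+1/k).$$

Condition on such a vertex and put $p:=\beta(1+1/k)/k$, where $k$ is large enough that $p\le1$. The $Z_j'$ are now independent, with $\mathbb EZ_j'\le p/\beta$ and $\mathbb P(Z'_j>0)\le p$. Hence

$$\mathbb E\min\{Z_j',\tau\}\le p\min\{1/\beta,\tau\}=\mathbb E\min\{B_p/\beta,\tau\}\qquad(\tau\ge0).$$

We have $\min\{c+a,t\}=\min\{c,t\}+\min\{a,(t-c)_+\}$ for $a,c\ge0$. So replacing the $Z'_j$ one at a time by independent copies of $B_p/\beta$ does not decrease $\mathbb E\min\{Z',t\}$.

Let $\epsilon_k$ be the total variation distance between $\operatorname{Bin}(k,p)$ and $N_\beta$. It tends to zero as $k\to\infty$. Collecting the errors, we obtain for the original portfolio

$$\mathbb E\min\{Z,t\}\le\mathbb E\min\{\Pi_\beta,t\}+t\Big(\epsilon_k+\frac{k(1+\beta)}T+\frac{2k^2T^2}q+k^2T^2\eta_0\Big).$$

Choose $t_0>0$ with $\mathbb E(\Pi_\beta-t_0)_+\le\eta$. For $t\ge t_0$, inequality (5.1) follows from $\mathbb EZ=1$. Finally, choose $k$, $T$, $q$, and $\eta_0$, in this order, so that each term in parentheses is at most $\eta/(4t_0)$. Then (5.1) holds for $t\le t_0$ as well. ∎

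## 6. Approximation thresholds

### 6.1. Risk measures

We call $\hat x\in\Delta$ a *$(c,\beta)$-approximation* if $\|\hat x\|_0\le\beta\kappa$ and $\rho(L\hat x)$ is at most $c$ times the optimal value of (1.1). For $\beta=1$, such a point is exactly feasible.

**Theorem 6.1.** *Let $\rho$ be a risk measure, let $\beta\ge1$ be rational, and consider (1.1) with $L\ge0$ and $X=\Delta$.*

(a) *If $1\le c<\Gamma_\beta(\rho)$, it is NP-hard to compute a $(c,\beta)$-approximation.*

(b) *Let $c>\Gamma_\beta(\rho)$, and assume that an oracle evaluates $\rho$ to any fixed relative accuracy. Then a randomized method finds a $(c,\beta)$-approximation with probability at least $3/4$ in time $\ell^{O(\log\ell)}$. If $\rho$ is of finite type, polynomial time suffices.*

*Proof.* (a) By the definitions, there are scenario variables $Y$ and $V\preceq\Pi_\beta Y$ and a rational $c'<1$ with $c'\rho(V)>c\rho(Y)$. Rounding $Y$ slightly up and $V$ slightly down, we may assume that their values are rational. Take $\eta$ from Lemma 2.2 for $V$ and $c'$, and apply Theorem 5.2.

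In case (b) of that theorem, every portfolio $\hat x$ with at most $\beta\kappa$ assets satisfies $c'V\preceq L\hat x$. In case (a), a $(c,\beta)$-approximation has risk at most $c\rho(Y)<c'\rho(V)$, so it violates this relation. The relation can be checked in polynomial time.

(b) Let $x^*$ solve (1.1). With probability at least $3/4$, the list of Corollary 4.4 contains a vector with

$$\rho(L\hat x)\le(1+\varepsilon)\rho(\Pi_\beta Lx^*)\le(1+\varepsilon)\Gamma_\beta(\rho)\,\rho(Lx^*).$$

If $\rho$ is a nondecreasing function of mixture quasiconcave $\rho_1,\dots,\rho_d$, use Theorem 4.3 with this fixed $d$ instead. It gives $\rho(L\hat x)\le\rho(Z)$, and hence the same bound, in polynomial time. Take $\varepsilon$ and the oracle error sufficiently small, and return the best member of the list. ∎

### 6.2. The value of the threshold

In the theory of rearrangement-invariant spaces, (1.3) is the multiplicator norm of $\Pi_\beta$ [4]. It can often be computed.

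**Proposition 6.2.** *For $1\le p<\infty$, $a\in(0,1]$, and every spectral risk measure $\rho_g$,*

$$\Gamma_\beta(\|\cdot\|_p)=\|\Pi_\beta\|_p,\qquad\Gamma_\beta(\operatorname{CVaR}_a)=\operatorname{CVaR}_a(\Pi_\beta),$$

$$\Gamma_\beta(\rho_g)=\sup_{0<\tau\le1}\ \frac1{\beta g(\tau)}\sum_{k\ge1}g\big(\tau\,\mathbb P(N_\beta\ge k)\big).$$

*Proof.* The first formula follows from independence.

For the second, $Y=1$ gives the lower bound. For $t\ge0$, the inequality $Y\le t+(Y-t)_+$ yields

$$\operatorname{CVaR}_a(\Pi_\beta Y)\le t\operatorname{CVaR}_a(\Pi_\beta)+a^{-1}\mathbb E(Y-t)_+.$$

Use $\operatorname{CVaR}_a(\Pi_\beta)\ge1$ and minimize over $t$.

The expression under the last supremum is the ratio in (1.3) for $Y=B_\tau$. It is lower semicontinuous and left-continuous in $\tau$, so rational $\tau$ suffice. Every scenario variable is a nonnegative combination of indicators of nested events. The measure $\rho_g$ is additive on this decomposition and subadditive after multiplication by $\Pi_\beta$. Hence no other $Y$ gives a larger ratio. ∎

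*Example 1.* Let $\beta=1$. For CVaR at confidence level 95%, that is, $a=0.05$, the threshold is

$$3+20\,\mathbb E(N_1-3)_+=110\exp(-1)-37=3.4667\ldots.$$

At the levels 90% and 99%, it is approximately $3.036$ and $4.435$. For the $L^p$-norm with integer $p$, it is the $p$th root of the $p$th Bell number, in agreement with the discrete problems in [17, 20].

The next result identifies the two extreme cases. Its second condition says that the lower Boyd index of $\rho$ is positive.

**Theorem 6.3.** *Let $\rho$ be a risk measure and $\beta\ge1$.*

(a) *$\Gamma_\beta(\rho)=1$ if and only if $\rho$ is the expectation.*

(b) *$\Gamma_\beta(\rho)<\infty$ if and only if there are rational $p,c\in(0,1)$ with $\rho(B_pY)\le c\rho(Y)$ for all scenario variables $Y$.*

*Proof.* (a) The expectation clearly has threshold one. Conversely, suppose that $\Gamma_\beta(\rho)=1$. Put $a:=\mathbb E(\Pi_\beta-2)_+\in(0,1)$, and let $V=1\pm a$ with equal probabilities. The quantity $\mathbb E(V-t)_+$ equals $1-t$ for $t\le1-a$, is at most $a$ for $1-a\le t\le2$, and vanishes afterwards. Thus $V\preceq\Pi_\beta$, and $\rho(VY)\le\rho(Y)$ for every scenario variable $Y$.

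The product $W_k$ of $k$ independent copies of $V$ therefore has $\rho(W_k)\le1$. It has mean one and tends to zero in probability, because $\mathbb E\log V<0$. Hence $\mathbb E(W_k-t)_+\to1$ uniformly for bounded $t$. Any scenario variable $Y$ with $\mathbb EY<1$ thus satisfies $Y\preceq W_k$ for large $k$, and so $\rho(Y)\le1$. Homogeneity gives $\rho\le\mathbb E$, and the reverse inequality always holds.

(b) Suppose that $p$ and $c$ exist. Then $\rho(B_{p^j}Y)\le c^j\rho(Y)$ for all $j\ge0$. Let $j_k$ be the largest $j$ with $\mathbb P(N_\beta\ge k)\le p^j$. Then $j_k/k\to\infty$. Under a suitable coupling, $\min\{N_\beta,M\}$ is at most a sum of indicators with means $p^{j_1},\dots,p^{j_M}$. Subadditivity yields

$$\rho(\min\{N_\beta,M\}Y)\le\rho(Y)\sum_{k\ge1}c^{j_k}.$$

The series converges, and by Lemma 2.2 the left side tends to $\rho(N_\beta Y)$ as $M\to\infty$.

If no such pair exists, then $\sup_Y\rho(B_pY)/\rho(Y)=1$ for every rational $p\in(0,1)$. Choosing $p\le\mathbb P(N_\beta\ge k)$ gives $kB_pY\preceq N_\beta Y$. Hence $\Gamma_\beta(\rho)\ge k/\beta$ for every $k$. ∎

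*Example 2.* For $a\in(0,1)$, the entropic value-at-risk [1] is the largest expected loss under a measure of relative entropy at most $\log(1/a)$. For small $\tau$, its value $v=v(\tau)>\tau$ at $B_\tau$ solves

$$v\log\frac v\tau+(1-v)\log\frac{1-v}{1-\tau}=\log\frac1a.$$

As $\tau\to0$, this gives first $v\to0$ and then $v\log(1/\tau)\to\log(1/a)$. Thus $v(p\tau)/v(\tau)\to1$ for each $p$, and the threshold is infinite. Unlike CVaR, this coherent risk measure is NP-hard to approximate within any constant, even with any constant multiple of $\kappa$ assets.

### 6.3. Expected utility

Now read $L\ge0$ as a matrix of gross returns, as for stocks with limited liability. Let $\varphi\ne0$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Assume that it can be evaluated to any fixed relative accuracy in polynomial time. Put

$$f(x):=\frac1m\sum_s\varphi((Lx)_s),\qquad\gamma_\beta:=\inf_{w>0}\frac{\mathbb E\varphi(w\Pi_\beta)}{\varphi(w)}.$$

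Let $f^*$ be the maximum of $f$ over the $\kappa$-sparse points of $\Delta$.

**Theorem 6.4.** *Let $\beta\ge1$ be rational, and consider methods that return $\hat x\in\Delta$ with $\|\hat x\|_0\le\beta\kappa$. For $c>\gamma_\beta$, it is NP-hard to guarantee $f(\hat x)\ge cf^*$. For $c<\gamma_\beta$, a randomized polynomial-time method achieves $\mathbb Ef(\hat x)\ge cf^*$.*

*Proof.* For $c>\gamma_\beta$, choose a rational $w$ with $\mathbb E\varphi(w\Pi_\beta)<c\varphi(w)$, and apply Theorem 5.2 with $Y=w$. In case (a), $f^*\ge\varphi(w)$.

Replacing $\varphi$ by its chord on $[0,\tau]$ lowers it by at most $\varphi(\tau)$. The result is a linear function plus $\int\min\{\cdot,t\}\,d\nu(t)$, for a measure $\nu$ of mass at most $\varphi(\tau)/\tau$. In case (b), every admissible $\hat x$ therefore satisfies

$$f(\hat x)\le\mathbb E\varphi(w\Pi_\beta)+\varphi(\tau)+\eta\varphi(\tau)/\tau.$$

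This is below $c\varphi(w)$ if first $\tau$ and then $\eta$ are chosen small.

For the method, mix an optimal portfolio with a fraction $\delta$ of the uniform portfolio on its support. The result $x'$ satisfies $f(x')\ge(1-\delta)f^*$. Its positive returns lie in $[\delta L_{\min}/n,L_{\max}]$, where $L_{\min}$ and $L_{\max}$ are the extreme positive entries of $L$.

Take lower estimates of $\varphi$ on a fine geometric grid covering this interval, together with the value at zero. Their least nondecreasing concave majorant has the form $\tilde\varphi=\sum_jc_j\min\{\cdot,t_j\}$ with $c_j\ge0$. It satisfies $\tilde\varphi\le\varphi$ everywhere and $\tilde\varphi\ge(1-\delta)\varphi$ on the interval.

Choose $K$ with $2\exp(-\delta^2K/5)\le\delta^2$. Maximize

$$\mathbb E\tilde\varphi(Y(x,z))=\sum_jc_j\big(h(0)-h(t_j)\big)$$

over each $P_H$. These are linear programs. By Lemma 4.2(a), applied to $x'$, the best value is at least $(1-\delta)^2f^*$. Let $\xi$ be a sample of a best solution.

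Realize $N_\theta$ by thinning $N_\beta$. When $N_\beta>0$, concavity gives $\varphi(w\Pi_\theta)\ge(N_\theta/N_\beta)\varphi(w\Pi_\beta)$. Hence $\mathbb E\varphi(w\Pi_\theta)\ge(1-\delta)\gamma_\beta\varphi(w)$. By Theorem 3.2,

$$\mathbb Ef(\xi)\ge\mathbb E\varphi(\Pi_\theta Y(x,z))\ge(1-\delta)^3\gamma_\beta f^*.$$

Splitting $\xi$ into $\kappa$-sparse pieces and using subadditivity shows that

$$f(\xi)\le(1+\|\xi\|_0/\kappa+e^T\xi)f^*.$$

Since $\mathbb E\|\xi\|_0^2\le2\beta^2\kappa^2$ and $\mathbb E(e^T\xi)^2\le3$, we get $\mathbb Ef(\xi)^2\le(5\beta f^*)^2$. The event that $e^T\xi>1+\delta$ or $\|\xi\|_0>\beta\kappa$ has probability at most $\delta^2$. By the Cauchy–Schwarz inequality, it contributes at most $5\beta\delta f^*$ to $\mathbb Ef(\xi)$.

On this event, or if $\xi=0$, return any single asset. Otherwise, return $\xi/e^T\xi$. Then

$$\mathbb Ef(\hat x)\ge\frac{(1-\delta)^3\gamma_\beta-5\beta\delta}{1+\delta}\,f^*,$$

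which is at least $cf^*$ for small $\delta$. ∎

For $\beta=1$ and $\varphi(w)=\sqrt w$, the threshold is $\mathbb E\sqrt{N_1}=0.773\ldots$. The constant $\gamma_\beta$ is the counterpart, for continuous weights, of the Poisson concavity ratio in [5].

## 7. Final remarks

For nonnegative losses, the variables of the reformulation (1.2) suffice to reach the limit set by NP-hardness. One replaces complementarity by dominance inequalities and treats $1-y_i$ as a sampling rate.

Some sign restriction is necessary for a multiplicative guarantee. Let $\rho$ be law-invariant, coherent, and different from the expectation. Subtracting a suitable constant from all losses in the proof of Theorem 6.1(a) shows that, for losses of both signs, even the sign of the optimal value is NP-hard to determine.

The results have three limitations. The methods are randomized, and the exponent of their running time grows with the accuracy, so we make no claim about practical performance. Side constraints are met only up to the tolerance in (4.1). Finally, for risk measures that are not of finite type, we reach the threshold only in quasi-polynomial time. Whether polynomial time always suffices remains open.
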